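\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calM}{\mathcal{M}}
\renewcommand{\O}{\mathsf{O}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\title{Optimal Inputs of the Entropy-Constrained Gaussian Channel\\ Have Infinite, Asymptotically Geometric Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the support structure and the tails of the capacity-achieving inputs of the scalar Gaussian channel under power and entropy constraints. For all finite positive values of the two constraints, every such input has infinitely many atoms, with finitely many in each bounded interval. In both directions the atoms are asymptotically a geometric progression, and their masses follow a Gaussian profile. The ratio $r$ of the progression is an explicit function of the two Lagrange multipliers. The best input with $m$ atoms falls short of the entropy-constrained capacity by $\exp(-r^{m+o(m)})$, where the largest ratio is taken if there are several optimal inputs. We also prove the conjecture of Girish, Shamai and Telatar that, at fixed entropy, the normalized optimal inputs converge to a discrete Gaussian at high signal-to-noise ratio.
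\end{abstract}

\section{Introduction}

Let $Y=X+Z$ be the output of a real additive noise channel, with $Z\sim\calN(0,1)$ independent of the input $X$, and write $I(X)$ for $I(X;Y)$. Under the constraint $\bbE[X^2]\le P$, the signal-to-noise ratio (SNR) is $P$ and the capacity is $C(P)=\frac12\log(1+P)$. To model a transmitter that is fed through a rate-limited link, Girish, Shamai and Telatar \cite{GST25} introduced the \emph{entropy-constrained capacity}
\begin{equation}\label{eq:CH}
C_H(h,P)=\sup_{\substack{\bbE[X^2]\le P,\\ H(X)\le h}} I(X),\qquad h,P\in(0,\infty).
\end{equation}
(We have absorbed their factor $\sqrt{\mathsf{snr}}$ into the input.) They showed that the supremum is attained, and asked for the maximizing distribution. We call any maximizer an \emph{optimal input}.

The constraint makes an optimal input discrete, but it does not say whether the atoms are finite in number, bounded, or even isolated. The known asymptotics suggest two candidates. At low SNR, three atoms chosen by moment matching come within $\O(P^4)$ of $C(P)$ \cite{GST25}. At high SNR, the best fixed shape is a discrete Gaussian on equally spaced points \cite{GST26}.

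We show that neither a finite nor an equally spaced constellation is ever optimal. For all $h,P>0$, the atoms of any optimal input form a two-sided sequence $(x_n)_{n\in\bbZ}$, with masses $p_n$, such that
\[
|x_{\pm n}|\sim A_\pm\Big(\frac{\sigma^2+1}{\sigma^2-1}\Big)^{n},\qquad \log\frac1{p_{\pm n}}\sim\frac{x_{\pm n}^2}{2\sigma^2}\qquad(n\to\infty)
\]
for some $A_\pm>0$ and $\sigma^2>1$. For almost every $(h,P)$, the parameter is given by the slopes of the capacity:
\[
\sigma^2=\frac{1-\partial_hC_H}{2\,\partial_PC_H}.
\]

Informally, the reason is the following. A rare symbol is expensive in entropy, so it is worth using only if the receiver can recognize it. For this, its distance to the previous symbol must make up for its smaller prior, and any greater distance wastes power. This gives $\frac12(x_n-x_{n-1})^2\approx\log(p_{n-1}/p_n)$. Balancing information against the prices of entropy and power gives $\log(1/p_n)\approx x_n^2/2\sigma^2$. Together these relations force a constant ratio $x_n/x_{n-1}$, provided that $\sigma^2>1$. Proving this last inequality is a central step. Since \eqref{eq:CH} is not a convex problem, we cannot assume that an optimal input maximizes a Lagrangian.

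Section~\ref{sec:results} states the results. Section~\ref{sec:cond} derives optimality conditions, Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:cons} treats finite constellations and limiting regimes. Section~\ref{sec:conc} lists what remains open.

\subsection{Prior work}

The closest works are \cite{GST25,GST26}. The first proves existence and the low-SNR bound above, and obtains bounds for $h\to0$ and $h\to\infty$ from Calmon, Polyanskiy and Wu \cite{CPW18}. The second compares input shapes that do not vary with the SNR, and conjectures that the true optimal inputs converge to the discrete Gaussian. Neither describes the support of an optimal input at a finite SNR.

For constraints that are linear in the input distribution there is a large structural literature, beginning with Smith's theorem for the amplitude constraint \cite{Smi71}; see \cite{ATS01,FA18,DYPS20,FBD26}. It rests on a Kuhn--Tucker inequality that holds at every admissible input point. That inequality is unavailable here, because a new atom of mass $\epsilon$ costs entropy of order $\epsilon\log(1/\epsilon)$. We use second variations in its place. Without an entropy constraint, the best $m$-point input approaches $C(P)$ exponentially fast in $m$ \cite{WV10}, and no faster \cite{MWY24}.

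On the source coding side, Gy\"orgy, Linder, Chou and Betts \cite{GLCB03} showed that a Lagrangian-optimal entropy-constrained quantizer has finitely or infinitely many codewords when the source tail is sufficiently light or heavy, respectively. Our test of adding one remote atom is in the spirit of their work. Other borrowed tools are credited where they appear.

\subsection{Notation}

Logarithms are natural and $h_2$ is the binary entropy function. The standard Gaussian density is $\phi$, and $Q(t)=\Pr\{Z>t\}$. We write $A=\O(B)$ if $|A|$ is at most a constant times $B$. A discrete input has atoms $x_i$ and masses $p_i>0$, and $\ell_i=\log(1/p_i)$. A function $u$ on the atoms, such as $\ell$, is identified with the random variable $u(X)$. Norms and orthogonality refer to the inner product $\bbE[uw]$. An input is \emph{equiprobable} if all its masses are equal.

\section{Structure of the Optimal Inputs}\label{sec:results}

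For $m\in\{2,3,\dots,\infty\}$, let $C_{H,m}(h,P)$ be the supremum in \eqref{eq:CH} over inputs with at most $m$ atoms, and call its maximizers \emph{$m$-optimal}. Thus $\infty$-optimal means optimal.

\begin{fact}[{\cite{WV12}, \cite[proof of Proposition 1]{GST25}}]\label{fact:compact}
The distributions with $\bbE[X^2]\le P$ form a weakly compact set. On this set $I$ is weakly continuous, and $H$ and $\bbE[X^2]$ are weakly lower semicontinuous.
\end{fact}

Hence $m$-optimal inputs exist. They have mean zero and variance $P$, since $I$ is invariant under translation and strictly increasing under dilation of a nonconstant input. By translation invariance, we may also read the power constraint as $V(X)\le P$, where $V(X)=\Var(X)$.

\subsection{Support and tails}

\begin{theorem}\label{thm:main}
Let $h,P>0$ and let $X$ be any optimal input. Its atoms form an increasing sequence $(x_n)_{n\in\bbZ}$ that is unbounded in both directions. The Lagrange multipliers $\lambda$ and $(1-\kappa)/2$ of the entropy and power constraints (Lemma~\ref{lem:kkt}) satisfy $0<\lambda<\kappa<1$. Define $\sigma^2>1$, $r>1$, $s\in\bbR$ and $\omega>0$ by
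\begin{equation}\label{eq:params}
\sigma^2=\frac{1-\lambda}{1-\kappa},\qquad r=\frac{\sigma^2+1}{\sigma^2-1},\qquad Q(s)=1-\frac{\kappa+\lambda}2,\qquad \omega=\frac{\phi(s)}{Q(s)}-s .
\end{equation}
Then the following hold.
\begin{enumerate}
\item[(i)] There are $A_+,A_->0$ such that, as $n\to\infty$,
\[
x_{\pm n}=\pm\big(A_\pm r^n-\sigma^2s-\omega\big)+\O(r^{-n}).
\]
\item[(ii)] As $|n|\to\infty$, $\ \log\dfrac1{p_n}=\dfrac{(|x_n|+\omega)^2}{2\sigma^2}+\O(1)$.
\item[(iii)] The function $C_H$ is differentiable at almost every $(h,P)$. At every point of differentiability, $\lambda=\partial_hC_H$ and $1-\kappa=2\,\partial_PC_H$ for all optimal inputs.
\end{enumerate}
\end{theorem}

\subsection{Finite constellations}

Theorem~\ref{thm:main} implies that $C_{H,m}<C_H$ for every finite $m$. The ratio $r$ gives the exact rate at which this gap closes.

\begin{theorem}\label{thm:finite}
Let $h,P>0$. Among the ratios $r$ of the optimal inputs there is a largest one, $r_*$, and
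\[
\lim_{m\to\infty}\frac1m\log\log\frac1{C_H(h,P)-C_{H,m}(h,P)}=\log r_* .
\]
\end{theorem}

\subsection{Limiting regimes}

The high-SNR limit involves the following distribution.

\begin{fact}[{\cite[Lemma 1 and Proposition 1]{GST26}}]\label{fact:lattice}
For $h>0$ there are $d_h,v_h>0$ such that the random variable $X_h$ on $d_h\bbZ$, with masses proportional to $e^{-x^2/2v_h}$, has variance $1$ and entropy $h$. Its law is the only one with second moment at most $1$, entropy $h$, and atoms at least $d_h$ apart. As $P\to\infty$,
\[
H(X_h\mid\sqrt PX_h+Z)=e^{-Pd_h^2/8+o(P)}.
\]
\end{fact}

In \cite{GST26} uniqueness is stated for second moment equal to $1$; the form above follows by dilation.

\begin{theorem}\label{thm:regimes}
For any choice of optimal inputs $X$, the following hold.
\begin{enumerate}
\item[(i)] If $P$ is fixed and $h\to\infty$, then $r\to1+2/P$.
\item[(ii)] If $h$ is fixed, $e^h$ is not an integer, and $P\to0$, then $r\sim2/P$.
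\item[(iii)] If $h$ is fixed and $P\to\infty$, then $X/\sqrt P$ converges in distribution to $X_h$. Moreover, $h-C_H(h,P)=e^{-Pd_h^2/8+o(P)}$ and $r-1\sim2/(v_hP)$.
\end{enumerate}
\end{theorem}

The convergence in (iii) is the conjecture of \cite[Section 2]{GST26}. The lattice thus appears as a limit of supports with geometric tails whose ratio tends to one.

\section{Optimality Conditions}\label{sec:cond}

For a discrete input with mean zero and variance $P$, let $f(y)=\sum_ip_i\phi(y-x_i)$ be the output density, and set
\[
\psi=\log\frac f\phi,\qquad \Psi(x)=\bbE[\psi(x+Z)],\qquad \pi_i(y)=\frac{p_i\phi(y-x_i)}{f(y)}.
\]
For a function $u$ on the atoms, let $\hat u(y)=\bbE[u\mid Y=y]$ and $\|\hat u\|^2=\bbE[\hat u(Y)^2]$. Direct computation gives $\psi'(y)=\bbE[X\mid Y=y]$, $\psi''(y)=\Var(X\mid Y=y)>0$, and
\[
D(x):=D\big(\calN(x,1)\,\|\,f\big)=x^2/2-\Psi(x).
\]
Jensen's inequality gives $f(y)\ge\phi(0)e^{-(y^2+P)/2}$. Applying it also to the identity $\bbE[e^{Z^2/2}\mid Y=y]=\phi(0)/f(y)$, as in \cite{JZ09}, we obtain
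\begin{equation}\label{eq:apriori}
-\frac P2\le\psi(y)\le\frac{y^2}2,\qquad (\psi'(y)-y)^2+\psi''(y)=\bbE[Z^2\mid Y=y]\le y^2+P .
\end{equation}
In particular, $\Psi$ can be differentiated twice under the expectation.

\subsection{First and second variations}

\begin{lemma}\label{lem:kkt}
Let $X$ be $m$-optimal, $2\le m\le\infty$. There is $\kappa\in(0,1)$ such that
\begin{equation}\label{eq:pos}
\Psi'(x_i)=\kappa x_i\ \text{ for all }i,\qquad (1-\kappa)P=\bbE[\psi''(Y)].
\end{equation}
If $X$ is not equiprobable, there are also $\lambda\ge0$ and $c\in\bbR$ with the following properties.
\begin{enumerate}
\item[(i)] If $\lambda>0$, then $H(X)=h$. In all cases,
\begin{equation}\label{eq:mass}
\kappa x_i^2/2-\Psi(x_i)=\lambda\ell_i+c\quad\text{for all }i .
\end{equation}
\item[(ii)] Every finitely supported $u$ orthogonal to $1$, $\ell$ and $X^2$ satisfies $\|\hat u\|^2\ge\lambda\|u\|^2$.
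\item[(iii)] For all small real $\delta_1,\delta_2$, changing the positions and masses of two atoms by $\O(|\delta_1|+|\delta_2|)$ and recentering gives an input $X'$ with $H(X')=H(X)+\delta_1$, $V(X')=P+\delta_2$ and
\begin{equation}\label{eq:trade}
I(X')=I(X)+\lambda\delta_1+\tfrac{1-\kappa}2\,\delta_2+\O(\delta_1^2+\delta_2^2).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a finite set $S$ of at least two atoms. Vary their positions and masses, keeping their total mass fixed. The functionals $H$ and $V$ are smooth in these parameters. So is $I=-\int f\log f-\frac12\log(2\pi e)$. Indeed, $\log f=\O(1+y^2)$, and each parameter derivative of $f$ is bounded by a polynomial in $|y|$ times $\sum_{i\in S}p_i\phi(y-x_i)$, a sum that is at most $f$. In the direction $\dot p_i=p_iu_i$, $\dot x_i=w_i$, where $\bbE[u]=0$, the differentials at $X$ are
\[
\d I=\bbE[uD(X)+wD'(X)],\qquad \d H=\bbE[u\ell],\qquad \d V=\bbE[uX^2+2wX].
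\]

First vary only the positions. Then $H$ is constant and $\d V\ne0$, so $D'(x_i)=2\gamma x_i$ on $S$ for a multiplier $\gamma$. One nonzero atom determines $\gamma$, so it does not depend on $S$. With $\kappa=1-2\gamma$, this is the first part of \eqref{eq:pos}. Multiplying by $p_ix_i$ and summing gives
\[
\kappa P=\bbE[X\psi'(Y)]=\bbE[\psi'(Y)^2]=P-\bbE[\psi''(Y)]\in(0,P).
\]

Now let $S$ contain two fixed atoms of different masses. Then $\d H$ and $\d V$ are linearly independent, and $X$ maximizes $I$ on the manifold $\{H=H(X),\,V=P\}$. Hence there is $\lambda$, again independent of $S$, such that
\[
L=I-\lambda H-\tfrac{1-\kappa}2V
\]
has $\d L=0$ at $X$, and has a negative semidefinite Hessian on the tangent space of that manifold. The equation $\d L=0$ gives \eqref{eq:mass}. In a direction with $w=0$, the Hessian is
\begin{equation}\label{eq:hess}
\d^2L(u)=\lambda\|u\|^2-\|\hat u\|^2+(1-\kappa)\,\bbE[uX]^2 ,
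\end{equation}
which gives (ii).

For (iii), use two parameters: a transfer of mass between the two fixed atoms, and the position of a nonzero one among them. The map from these parameters to $(H,V)$ has a nonsingular triangular Jacobian. The inverse function theorem and $\d L=0$ give \eqref{eq:trade}. Finally, \eqref{eq:trade} with $\delta_2=0$ shows that $\lambda\ge0$, and that $\lambda=0$ if $H(X)<h$.
\end{proof}

We will twice add an atom to an input $X'$. Let $X^a$ equal $a$ with probability $\epsilon$, and $X'$ otherwise. Let $f^a$ be its output density. Conditioning on which alternative occurred gives
\begin{equation}\label{eq:mix}
H(X^a)\le H(X')+h_2(\epsilon),\qquad I(X^a)\ge(1-\epsilon)I(X')+\epsilon D\big(\calN(a,1)\,\|\,f^a\big).
\end{equation}

\begin{lemma}\label{lem:positive}
An optimal input that is not equiprobable has $\lambda>0$.
\end{lemma}

\begin{proof}
Suppose $\lambda=0$, and fix $a\in\bbR$. Take $X'$ from Lemma~\ref{lem:kkt}(iii) with $H(X')=H(X)-h_2(\epsilon)$ and $V(X')=(P-\epsilon a^2)/(1-\epsilon)$, so that $X^a$ is feasible. Since $h_2(\epsilon)^2=o(\epsilon)$, equations \eqref{eq:trade} and \eqref{eq:mix} and the lower semicontinuity of divergence give, as $\epsilon\to0$,
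\[
0\ge I(X^a)-I(X)\ge\epsilon\Big(D(a)-I(X)-\tfrac{1-\kappa}2(a^2-P)-o(1)\Big).
\]
Thus $D(a)\le I(X)+\frac{1-\kappa}2(a^2-P)$ for all $a$. Averaging over $a\sim\calN(0,P)$ gives
\[
C(P)+D\big(\calN(0,1+P)\,\|\,f\big)\le I(X)\le C(P).
\]
So $Y$, and hence $X$, is Gaussian. This contradicts $H(X)<\infty$.
\end{proof}

Let $k_i=\bbE[\pi_i(x_i+Z)]$ be the mean posterior probability of $x_i$ when $x_i$ is sent. If $u$ is the indicator of $x_i$, then $\|u\|^2=p_i$ and $\|\hat u\|^2=p_ik_i$. The next lemma makes precise the idea that the symbols in use must be recognizable.

\begin{lemma}\label{lem:count}
Let $X$ be $m$-optimal and not equiprobable, with $\lambda>0$. Then $k_i\ge\lambda/4$ for all but at most three atoms. Every interval of length one contains at most $3+8/\lambda$ atoms.
\end{lemma}

\begin{proof}
Any set $S$ of four atoms supports some $u\ne0$ orthogonal to $1,\ell,X^2$. By Lemma~\ref{lem:kkt}(ii) and the triangle and Cauchy--Schwarz inequalities,
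\[
\lambda\|u\|^2\le\|\hat u\|^2\le\Big(\sum_{i\in S}|u_i|\sqrt{p_ik_i}\Big)^2\le\|u\|^2\sum_{i\in S}k_i .
\]
This proves the first claim. The second follows because, for an interval $J$ of length one,
\[
\sum_{x_i\in J}k_i=\int\sum_{x_i\in J}\pi_i(y)\phi(y-x_i)\,\d y\le\int\sup_{x\in J}\phi(y-x)\,\d y=1+\phi(0)<2. \qedhere
\]
\end{proof}

In particular, every optimal input has finitely many atoms in each bounded interval. This is trivial if it is equiprobable, and follows from Lemmas~\ref{lem:positive} and~\ref{lem:count} otherwise.

\subsection{A spectral inequality}

Equation \eqref{eq:pos} says that the identity function is an eigenfunction, with eigenvalue $\kappa$, of the operator
\[
(Ku)(x_i)=\bbE[\hat u(x_i+Z)].
\]
This operator is a positive semidefinite contraction on $L^2$, with $K1=1$ and $\bbE[u\,Ku]=\|\hat u\|^2$. We use the standard principle that contraction of Lipschitz constants bounds the spectrum of a reversible Markov chain; see, e.g., \cite{Oll09}.

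\begin{lemma}\label{lem:spectral}
Let $X$ be optimal, and let $u\ne0$ be finitely supported with $\bbE[u]=0$. Then
\[
\|\hat u\|^2-(1-\kappa)\,\bbE[uX]^2<\kappa\|u\|^2 .
\]
\end{lemma}

\begin{proof}
For a Lipschitz function $w$ on the atoms, $\hat w'(y)=\Cov(w,X\mid Y=y)$. So if $w$ is nondecreasing, then $Kw$ is nondecreasing, and it is strictly increasing unless $w$ is constant. If $w$ has Lipschitz constant $M$, applying this to $Mx\pm w$ shows that $Kw$ has Lipschitz constant at most $\kappa M$.

The function $u$ has finitely many nonzero slopes between neighbouring atoms. Its Lipschitz constant $M$ is therefore finite and attained. Since $K^nu$ has mean zero, $\|K^nu\|\le\kappa^nM\sqrt P$ for all $n$. The spectral measure of $u$ is thus supported in $[0,\kappa]$. Hence $\|\hat u\|^2\le\kappa\|u\|^2$, with equality only if $Ku=\kappa u$.

In the case of equality, both functions $Mx\pm u$ are nondecreasing and satisfy $Kw=\kappa w$. One of them is not strictly increasing, so it is constant, and hence zero. Then $u=\pm Mx$ and $\bbE[uX]\ne0$. The claimed inequality is therefore strict in both cases.
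\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We first show that $\lambda<\kappa$ and that the support is unbounded. We then solve the optimality conditions asymptotically.

\subsection{The support is unbounded}

A remote atom converts $\delta$ units of entropy and $2\delta$ units of power into almost $\delta$ units of information.

\begin{lemma}\label{lem:remote}
For every $\beta<1$ and $h>0$ there is $M>0$ with the following property. Let $R\ge0$, $a\ge M(R+1)$, $\epsilon=e^{-a^2/2}$ and $\delta=\epsilon(1+a^2/2)$. If $X'\le R$ has mean zero, $H(X')\le h-\delta$ and $V(X')\le P-2\delta$, then
\[
C_H(h,P)\ge I(X')+\beta\delta+\epsilon .
\]
\end{lemma}

\begin{proof}
The input $X^a$ is feasible, since $h_2(\epsilon)\le\delta$ and $\epsilon a^2\le2\delta$. Every atom $x$ of $X'$ satisfies
\[
(a+z-x)^2\ge\big((a+z-R)^+\big)^2\ge a^2+2a(z-R).
\]
Hence $f^a(a+z)/\phi(z)\le2\epsilon\exp\big(z^2/2+a(R+|z|)\big)$, and the divergence in \eqref{eq:mix} is at least $a^2/2-a(R+1)-2$. As $I(X')\le h$,
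\[
I(X^a)\ge I(X')+\epsilon\big(a^2/2-a(R+1)-2-h\big).
\]
The claim follows once $(1-\beta)a^2/2\ge a(R+1)+h+4$, which holds for large $M$.
\end{proof}

It remains to show that an optimal input can release these resources at a cost of at most $\beta\delta$, for some $\beta<1$. We begin with the degenerate case in which $\d H=0$.

\begin{lemma}\label{lem:uniform}
No optimal input is equiprobable.
\end{lemma}

\begin{proof}
Suppose $X$ is optimal and equiprobable, so that it has finitely many atoms. No variation of its masses and positions increases $H$. Thus $X$ is a local maximum of $I$ subject to $V=P$ alone, and $I-\frac{1-\kappa}2V$ is stationary at $X$ in all these parameters.

Choose $u$ orthogonal to $1$ and $X^2$ with $\|u\|=1$. This is possible by counting dimensions if there are at least three atoms, and because $X^2$ is constant if there are two. Give masses $p_i(1+tu_i)$ to the points $(1+\theta)x_i$, and recenter. The resulting input $X'$ has
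\[
H(X')=H(X)-t^2/2+\O(|t|^3),\qquad V(X')=(1+\theta)^2\big(P-t^2\,\bbE[uX]^2\big).
\]
For small $\delta>0$, choose $t\sim\sqrt{2\delta}$ and $\theta=\O(\delta)$ so that $H(X')=H(X)-\delta$ and $V(X')=P-2\delta$. A second-order expansion of $I-\frac{1-\kappa}2V$ gives
\[
I(X)-I(X')=\big(1-\kappa+\|\hat u\|^2-(1-\kappa)\,\bbE[uX]^2+o(1)\big)\delta .
\]
By Lemma~\ref{lem:spectral}, this is at most $\beta\delta$ for some $\beta<1$ and all small $\delta$. The inputs $X'$ are uniformly bounded. Lemma~\ref{lem:remote} with large $a$ now gives $C_H(h,P)>I(X)$, a contradiction.
\end{proof}

So Lemmas~\ref{lem:kkt}--\ref{lem:count} apply in full to every optimal input, and both constraints are tight. By \eqref{eq:trade}, the cost of releasing $(\delta,2\delta)$ is $(1-\kappa+\lambda)\delta+\O(\delta^2)$.

To prove $\lambda<\kappa$, we let the two budgets grow together at a price, and show that this option is never used. This is an exact penalty argument in the sense of \cite{Zan67}. Its purpose here is to obtain a second-order condition under one constraint instead of two, which is what handles inputs with three atoms.

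\begin{proposition}\label{prop:price}
For all $h,P>0$, every optimal input has $\lambda<\kappa$. Moreover,
\[
C_H(h+t,P+2t)<C_H(h,P)+t\qquad\text{for all }t>0 .
\]
\end{proposition}

\begin{proof}
Maximize $I(X)-t$ over all pairs with $t\ge0$, $H(X)\le h+t$ and $\bbE[X^2]\le P+2t$. Since $C(P+2t)-t\to-\infty$, Fact~\ref{fact:compact} gives a maximizer. Let $(X,t)$ be any maximizer. Then $X$ is optimal for $(h+t,P+2t)$; let $\lambda,\kappa$ be its parameters. By \eqref{eq:trade} with $(\delta_1,\delta_2)=(\tau,2\tau)$, passing to $(X',t+\tau)$ changes the objective by $(\lambda-\kappa)\tau+\O(\tau^2)$. Hence $\lambda\le\kappa$, with equality if $t>0$. We now rule out $\lambda=\kappa$.

\emph{Case 1: $X$ has at least three atoms.} Suppose $\lambda=\kappa$. Vary a set $S$ of three atoms, two of which have different masses. Since $\d H$ and $\d V$ are independent,
\[
\calM=\{V-2H=P-2h\}
\]
is a smooth hypersurface through $X$, and $\d H$ does not vanish identically on its tangent space. On $\calM$, the Lagrangian $L$ equals $I-H$ plus a constant.

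Each $X'\in\calM$ with $H(X')\ge H(X)$ gives, after recentering, a feasible pair $(X',H(X')-h)$. So $L(X')\le L(X)$ for such $X'$. As $\d L=0$, the Hessian of $L$ is nonpositive on tangent vectors with $\d H>0$. Being even and continuous, it is nonpositive on the whole tangent space.

Choose $u\ne0$ on $S$ orthogonal to $1$ and $X^2-2\ell$. This direction is tangent to $\calM$. But \eqref{eq:hess} and Lemma~\ref{lem:spectral} give $\d^2L(u)>0$, a contradiction.

\emph{Case 2: $X$ has two atoms $x_1<x_2$.} After a reflection we may assume $\ell_2>\ell_1$. Let $d=x_2-x_1$ and $y_0=(x_1+x_2)/2+(\ell_2-\ell_1)/d$. Then
\[
\psi''(y)=\frac{d^2}{4\cosh^2(d(y-y_0)/2)},
\]
so $\Psi''$ is positive and symmetric about $y_0$. As $y_0$ lies to the right of the midpoint of $[x_1,x_2]$,
\[
0>\int_{x_1}^{x_2}(x-y_0)\Psi''(x)\,\d x=\Big[(x-y_0)\Psi'(x)-\Psi(x)\Big]_{x_1}^{x_2}=(\lambda-\kappa)(\ell_2-\ell_1).
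\]
The last step uses \eqref{eq:pos} and \eqref{eq:mass}. So $\lambda<\kappa$.

Every maximizer therefore has $\lambda<\kappa$ and $t=0$. This gives the stated inequality. It also shows that $(X,0)$ is a maximizer whenever $X$ is optimal for $(h,P)$, so every such $X$ has $\lambda<\kappa$.
\end{proof}

Suppose an optimal input were bounded above. Take $\beta\in(1-\kappa+\lambda,1)$ and apply \eqref{eq:trade} with $(\delta_1,\delta_2)=(-\delta,-2\delta)$. Lemma~\ref{lem:remote} with large $a$ then contradicts optimality. The same holds for $-X$. The atoms are therefore unbounded in both directions, and by Lemma~\ref{lem:count} they can be listed as an increasing sequence indexed by $\bbZ$.

\subsection{The tails}

For each atom, define the nonnegative convex function
\[
g_n(z)=-\log\pi_n(x_n+z)=\psi(x_n+z)+\ell_n-x_n^2/2-x_nz,
\]
and let $G_n=\bbE[g_n(Z)]$. Equations \eqref{eq:pos} and \eqref{eq:mass} become
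\begin{equation}\label{eq:g}
-\bbE[g_n'(Z)]=(1-\kappa)x_n,\qquad G_n=(1-\lambda)\ell_n-(1-\kappa)\frac{x_n^2}2-c,
\end{equation}
and \eqref{eq:apriori} gives
\begin{equation}\label{eq:gprime}
|g_n'(z)|\le|x_n|+2|z|+\sqrt P .
\end{equation}
If $\lambda<\kappa$, the inequality $G_j\ge0$ yields
\begin{equation}\label{eq:lower}
\ell_j\ge\frac{x_j^2}{2\sigma^2}+\frac c{1-\lambda}\qquad\text{for every atom }x_j .
\end{equation}
We state the tail estimate uniformly in $m$, for later use in Theorem~\ref{thm:finite}. Atoms are listed in increasing order.

\begin{proposition}\label{prop:tail}
Let $X$ be $m$-optimal and not equiprobable, with $0<\lambda<\kappa$. Suppose that $k_i\ge\lambda/4$ whenever $x_i\ge R_0$, where $R_0\ge1$. With the notation \eqref{eq:params}, put $b=\sigma^2s+\omega$. There is $R_1$ such that, whenever $x_{n-3}\ge R_1$,
\begin{equation}\label{eq:tail}
\ell_n=\frac{(x_n+\omega)^2}{2\sigma^2}+\O(1),\qquad x_n+b=r(x_{n-1}+b)+\O(1/x_n).
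\end{equation}
For given $P$ and $R_0$, the number $R_1$ and the implied constants can be chosen uniformly for $(\lambda,\kappa,c)$ in compact subsets of $\{0<\lambda<\kappa<1\}\times\bbR$.
\end{proposition}

\begin{proof}
All constants below have the stated uniformity, and we enlarge $R_1\ge R_0$ finitely many times. Put $\alpha=1-1/r=2/(1+\sigma^2)$, and note that $(1-\kappa)/\alpha=Q(s)$.

\emph{Step 1: a rough Gaussian profile.} Choose $T_0$ with $2Q(T_0)=\lambda/8$. If $x_n\ge R_0$, then $\bbE[e^{-g_n(Z)}]=k_n\ge\lambda/4$. So there is a point $z_n$ with
\begin{equation}\label{eq:zn}
|z_n|\le T_0,\qquad g_n(z_n)\le\log(8/\lambda).
\end{equation}
With \eqref{eq:gprime}, this gives $G_n=\O(x_n)$. Hence $\ell_n=x_n^2/2\sigma^2+\O(x_n)$ by \eqref{eq:g}.

Fix such an $n$ and write $\Delta_j=x_n-x_j$. Then
\begin{equation}\label{eq:sum}
e^{g_n(z)}=\sum_je^{E_j-\Delta_jz},\qquad E_j=\ell_n-\ell_j-\Delta_j^2/2 .
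\end{equation}
The estimate for $\ell_n$ and the bound \eqref{eq:lower} give, uniformly in $j$,
\begin{equation}\label{eq:Ej}
E_j\le\frac{\Delta_j(\alpha x_n-\Delta_j)}{\alpha\sigma^2}+\O(x_n),\qquad\text{with equality if }R_0\le x_j\le x_n .
\end{equation}

\emph{Step 2: neighbouring atoms are far apart.} Suppose $x_{n-1}\ge R_1$, and let $d=x_n-x_{n-1}\le x_n$. By \eqref{eq:zn} and \eqref{eq:sum}, $E_{n-1}\le\O(x_n)$. The equality case of \eqref{eq:Ej} then gives $d(\alpha x_n-d)\le\O(x_n)$. According to whether $d\le\alpha x_n/2$ or not, either $d=\O(1)$ or $d\ge\alpha x_n-\O(1)$.

Suppose the first alternative holds. Fix $T\ge T_0+1$ with $Q(T)\le(1-\kappa)/2$. By \eqref{eq:pos} and the mean value theorem, $\Psi''(\xi)=\kappa$ for some $\xi\in(x_{n-1},x_n)$. Since $\psi''\ge0$,
\[
1>\int\psi''(y)\phi(y-\xi)\,\d y\ge\phi(T+d)\big(g_n'(T)-g_n'(-T)\big).
\]
By convexity, $g_n'(T)\ge g_n(z_n+1)-g_n(z_n)\ge-\log(8/\lambda)$. Hence $g_n'\ge-\O(1)$ on $[-T,\infty)$. Using \eqref{eq:gprime} on the rest of the line, we get
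\[
(1-\kappa)x_n=-\bbE[g_n'(Z)]\le Q(T)x_n+\O(1),
\]
which is impossible if $R_1$ is large. We conclude that
\begin{equation}\label{eq:sep}
x_{n-1}\le x_n/r+\O(1)\qquad\text{whenever }x_{n-1}\ge R_1 .
\end{equation}

\emph{Step 3: only the previous atom competes with $x_n$.} Suppose $x_{n-2}\ge R_1$. By \eqref{eq:sep}, we have $\Delta_j\ge(1-r^{-2})x_n-\O(1)$ for $j\le n-2$, and $\Delta_j\le-(r-1)x_n+\O(1)$ for $j>n$. Since $1-r^{-2}>\alpha$, \eqref{eq:Ej} gives a constant $\eta>0$ such that
\[
|\Delta_j|\ge\eta x_n,\qquad E_j\le-2\eta\Delta_j^2\qquad(j\ne n-1,n).
\]
For $|z|\le\eta^2x_n$, the corresponding term of \eqref{eq:sum} is at most $e^{-\eta\Delta_j^2}$. By the counting bound in Lemma~\ref{lem:count}, the sum of these terms and its derivative in $z$ are both $\O(x_n^{-2})$. Define
\[
s_n=-E_{n-1}/d,\qquad \bar g(z)=\log\big(1+e^{-d(z+s_n)}\big).
\]
Then $g_n-\bar g$ and $g_n'-\bar g'$ are $\O(1/x_n)$ for $|z|\le\eta^2x_n$. For all $z$ we have $0\le\bar g\le g_n$ and $|\bar g'|\le x_n$. So by \eqref{eq:gprime} and \eqref{eq:zn}, the event $|Z|>\eta^2x_n$ contributes $\O(1/x_n)$ to the Gaussian means of all four functions.

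Let $\Lambda$ be a standard logistic variable, so that $\bar g(z)=\bbE[(\Lambda-d(z+s_n))^+]$. Let $F(t)=\bbE[(Z-t)^+]=\phi(t)-tQ(t)$. Then
\[
\bbE[\bar g(Z)]=d\,\bbE[F(s_n-\Lambda/d)],\qquad -\bbE[\bar g'(Z)]=d\,\bbE[Q(s_n-\Lambda/d)].
\]
Both $F''$ and $Q''$ are bounded, and $\Lambda$ has mean zero and finite variance. Taylor's theorem and \eqref{eq:g} therefore give
\begin{equation}\label{eq:two}
(1-\kappa)x_n=d\,Q(s_n)+\O(1/x_n),\qquad G_n=d\,F(s_n)+\O(1/x_n).
\end{equation}

\emph{Step 4: solving the two equations.} Since $\alpha x_n-\O(1)\le d\le x_n$, the first equation in \eqref{eq:two} gives
\[
1-\kappa-\O(1/x_n)\le Q(s_n)\le Q(s)+\O(1/x_n).
\]
Thus $s_n=\O(1)$ and $E_{n-1}=\O(x_n)$. The equality case of \eqref{eq:Ej} now gives $d=\alpha x_n+\O(1)$. Returning to \eqref{eq:two}, we find $s_n=s+\O(1/x_n)$ and
\[
G_n=\alpha F(s)x_n+\O(1)=(1-\kappa)\omega x_n+\O(1),
\]
because $\omega=F(s)/Q(s)$. By \eqref{eq:g}, this is the first estimate in \eqref{eq:tail}.

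If $x_{n-3}\ge R_1$, that estimate holds for both $n$ and $n-1$. Substitute it into $\ell_n-\ell_{n-1}=d^2/2-s_nd$ and divide by $d$:
\[
\frac{x_n+x_{n-1}+2\omega}{2\sigma^2}=\frac{x_n-x_{n-1}}2-s+\O(1/x_n).
\]
This rearranges to the second estimate in \eqref{eq:tail}.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:count}, Proposition~\ref{prop:tail} applies to $X$ and to $-X$, which have the same $\lambda$ and $\kappa$. This gives (ii). The numbers $y_n=x_n+b$ tend to infinity and satisfy $y_n/y_{n-1}=r(1+\O(y_n^{-2}))$. They grow exponentially, so the errors are summable and $y_nr^{-n}\to A_+$ for some $A_+>0$. Summing the remaining errors gives $y_nr^{-n}=A_++\O(r^{-2n})$. The negative side is identical, and (i) follows.

The function $C_H$ is nondecreasing in each argument, so Proposition~\ref{prop:price} shows that it is Lipschitz. By Rademacher's theorem it is differentiable almost everywhere. For small $\delta_1,\delta_2$ of either sign, \eqref{eq:trade} gives
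\[
C_H(h+\delta_1,P+\delta_2)\ge C_H(h,P)+\lambda\delta_1+\tfrac{1-\kappa}2\delta_2-\O(\delta_1^2+\delta_2^2).
\]
This identifies the gradient wherever it exists, and proves (iii).
\end{proof}

\section{Finite Constellations and Limiting Regimes}\label{sec:cons}

\subsection{Proof of Theorem~\ref{thm:finite}}

Let $\rho_m=\frac1m\log\log\big(1/(C_H-C_{H,m})\big)$. It suffices to show that $\liminf\rho_m\ge\log r$ for every optimal input, and that $\limsup\rho_m\le\log r$ for some optimal input.

\paragraph{Achievability.} Let $X$ be optimal and let $N=\lfloor(m-1)/2\rfloor$ be large. Clip $X$ to $[x_{-N},x_N]$. The result $X'$ has at most $m$ atoms, and neither its entropy nor its power exceeds that of $X$. Let $U$ indicate that clipping occurred, and let $\epsilon=\Pr\{U=1\}$. By concavity, $I(X')\ge(1-\epsilon)I(X;Y\mid U=0)$. Hence
\[
I(X)-I(X')\le h_2(\epsilon)+\epsilon H(X\mid U=1)\le\sum_{|n|>N}p_n(1+\ell_n).
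\]
By Theorem~\ref{thm:main}, the right side is at most $\exp(-\eta r^{m})$ for some $\eta>0$ and all large $m$.

\paragraph{Converse.} Let $X_m$ be $m$-optimal. Pass to a subsequence along which $\rho_m$ tends to its upper limit and $X_m$ converges weakly to some $X$. By achievability and Fact~\ref{fact:compact}, $X$ is optimal. We check that Proposition~\ref{prop:tail} applies to $X_m$ with constants independent of $m$.

Let $T$ map each real number to a nearest atom of $X$. Then $T(X_m)\to X$ weakly, so $\liminf H(T(X_m))\ge h$. Since $H(X_m)\le h$, we get $H(X_m\mid T(X_m))\to0$. In each cell of $T$, a single atom of $X_m$ therefore carries all but $o(1)$ of the mass. Thus every atom of $X$ has a \emph{partner} in $X_m$ that converges to it in position and mass.

In particular, $X_m$ is not equiprobable for large $m$. By \eqref{eq:apriori} and dominated convergence, $\Psi_m\to\Psi$ pointwise. By convexity, these functions and their derivatives converge locally uniformly. Evaluating \eqref{eq:pos} and \eqref{eq:mass} at the partners of two atoms of different masses gives
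\[
(\lambda_m,\kappa_m,c_m)\to(\lambda,\kappa,c),\qquad r_m\to r .
\]
If these two partners are used in Lemma~\ref{lem:kkt}(iii), the derivative bounds and the inverse Jacobian in its proof are uniform in $m$. So \eqref{eq:trade} holds uniformly in $m$.

Since $\omega>0$, Theorem~\ref{thm:main}(ii) shows that $1,\ell,X^2$ are linearly independent. Fix three atoms of $X$ on which they are independent. Let $x_j$ be an atom of $X_m$ other than their partners. To the indicator of $x_j$ we can add a function $u_0$, supported on the three partners, so that the sum is orthogonal to $1,\ell,X_m^2$ and
\[
\|u_0\|=\O\big(p_j(1+\ell_j+x_j^2)\big).
\]
Lemma~\ref{lem:kkt}(ii) gives $\sqrt{\lambda_mp_j}\le\sqrt{p_jk_j}+\|u_0\|$. By \eqref{eq:lower}, $\|u_0\|/\sqrt{p_j}\to0$ as $|x_j|\to\infty$, uniformly in $m$. Hence $k_j\ge\lambda_m/4$ for $|x_j|\ge R_0$, with $R_0$ independent of $m$.

Proposition~\ref{prop:tail} now applies to $X_m$ and $-X_m$ with common constants. The limit $X$ has three atoms above $R_1$ and three below $-R_1$, and their partners stay bounded. So the recursion in \eqref{eq:tail} holds for all atoms of $\pm X_m$ beyond a fixed point. One of $\pm X_m$ has at most $m/2$ positive atoms, and is therefore bounded above by $R_m=Ar_m^{m/2}$, for a constant $A$.

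Fix $\beta\in(1-\kappa+\lambda,1)$. In Lemma~\ref{lem:remote}, take $R=R_m+1$ and $a=M(R+1)$, so that $\delta\to0$. Apply \eqref{eq:trade} to the chosen one of $\pm X_m$, with $(\delta_1,\delta_2)=(-\delta,-2\delta)$. For large $m$ this gives an input $X'$ that meets the hypotheses of the lemma and has $I(X')\ge C_{H,m}-\beta\delta$. Hence
\[
C_H-C_{H,m}\ge e^{-a^2/2}=\exp\big(-\O(r_m^m)\big),
\]
and $\limsup\rho_m\le\log r$. \qed

\subsection{Proof of Theorem~\ref{thm:regimes}}

The function $\kappa x^2/2-\Psi(x)$ has second derivative at most $\kappa$, and its first derivative vanishes at each atom. So \eqref{eq:mass} gives
\begin{equation}\label{eq:pair}
\lambda|\ell_i-\ell_j|\le\kappa(x_i-x_j)^2/2\qquad\text{for all }i,j.
\end{equation}

\paragraph{Proof of (i).} As $h\to\infty$, we have $C_H(h,P)\to C(P)$ \cite[Proposition 2]{GST25}. By Fact~\ref{fact:compact}, $X$ converges weakly to $\calN(0,P)$, the only input achieving $C(P)$. The number of atoms in $[0,1]$ then tends to infinity, so $\lambda\to0$ by Lemma~\ref{lem:count}.

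The functions $f,f',f''$ converge pointwise, so Fatou's lemma gives $\liminf\bbE[\psi''(Y)]\ge P/(1+P)$. Comparison with the best linear estimator gives $\bbE[\psi''(Y)]\le P/(1+P)$. By \eqref{eq:pos}, $1-\kappa\to1/(1+P)$. Thus $\sigma^2\to1+P$ and $r\to1+2/P$.

\paragraph{Proof of (ii).} Averaging \eqref{eq:pair} with weights $p_ip_j$ and using Jensen's inequality gives $\lambda\,\bbE|\ell-h|\le\kappa P$. If $\bbE|\ell-h|\le\eta^2$, the atoms with $|\ell_i-h|\le\eta$ have total mass at least $1-\eta$. Their number then lies in $[(1-\eta)e^{h-\eta},e^{h+\eta}]$. Since $e^h$ is not an integer, this is impossible for a small $\eta$ depending only on $h$. Hence $\lambda=\O(\kappa P)$.

Let $Y_t=\sqrt tX+Z$, $W_t=\Var(X\mid Y_t)$, and $\Gamma(t)=C(tP)-I(X;Y_t)\ge0$. The I-MMSE formula \cite{GSV05} and the identity $\frac{\d}{\d t}\bbE[W_t]=-\bbE[W_t^2]$ \cite{GWSV11} give
\[
2\Gamma'(1)=P\Big(\kappa-\frac P{1+P}\Big)\ge0,\qquad 2\Gamma''(t)\le\bbE[W_t^2].
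\]
We have $\bbE[W_t]\le P$. Since $tW_t=\Var(Z\mid Y_t)$, we also have $\bbE[W_t^3]\le15/t^3$. By Cauchy--Schwarz, $\bbE[W_t^2]=\O(\sqrt P)$ for $t\in[\frac12,1]$. Next, $\Gamma(1)=\O(P^4)$ by \cite[Theorem 1]{GST25}, which extends to all $h>0$ by monotonicity. Therefore
\[
0\le\Gamma(1-\tau)\le\O(P^4)-\tau\Gamma'(1)+\O(\tau^2\sqrt P).
\]
Taking $\tau=P^{7/4}$ gives $\Gamma'(1)=\O(P^{9/4})$, so $\kappa\sim P$. Finally, $r=(2-\kappa-\lambda)/(\kappa-\lambda)\sim2/P$.

\paragraph{Proof of (iii).} Let $\calE=H(X\mid Y)=h-C_H$. By Fact~\ref{fact:lattice}, $\calE\le e^{-Pd_h^2/8+o(P)}$. Since $\calE$ is at least the minimum error probability of guessing $X$ from $Y$,
\begin{equation}\label{eq:error}
\calE\ge\min(p_i,p_j)\,Q(|x_i-x_j|/2)\qquad(i\ne j).
\end{equation}
Fix $d\in(0,d_h)$ and $0<\eta<(d_h^2-d^2)/8$. Call an atom \emph{heavy} if $\ell_i\le\eta P$, and \emph{light} otherwise. By \eqref{eq:error}, heavy atoms are at least $d\sqrt P$ apart for large $P$. The light atoms have total mass $\epsilon\le h/(\eta P)$, and conditional power at most $P/\epsilon$. Hence
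\[
\sum_{\text{light}}p_i\ell_i=\epsilon\log\frac1\epsilon+\epsilon H(X\mid X\text{ light})\le\epsilon\log\frac1\epsilon+\calE+\frac\epsilon2\log\Big(1+\frac P\epsilon\Big)\to0 .
\]
Now apply $p\log(1/p)\le pt+e^{-t}$ with $t=|x_i|/\sqrt P$. It shows that the heavy atoms with $|x_i|>R\sqrt P$ contribute at most $1/R+\O(e^{-R})$ to the entropy, uniformly in large $P$.

Consider a weak limit point of $X/\sqrt P$. Its atoms are at least $d$ apart, and each is the limit, in position and mass, of a single rescaled heavy atom. The two bounds above show that its entropy is exactly $h$. Its second moment is at most $1$. As $d<d_h$ was arbitrary, Fact~\ref{fact:lattice} identifies it as $X_h$. This proves the convergence.

Relabel so that $x_0,x_1$ are the heavy atoms with $x_i/\sqrt P\to id_h$. Then $\ell_1-\ell_0\to d_h^2/2v_h$, and \eqref{eq:error} gives the matching lower bound on $\calE$. It remains to find $r$. By \eqref{eq:g},
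\begin{equation}\label{eq:diff}
(1-\lambda)(\ell_1-\ell_0)=(1-\kappa)\frac{x_1^2-x_0^2}2+G_1-G_0 .
\end{equation}
Let $i\in\{0,1\}$. Since $\calE=\sum_jp_jG_j$, we have $G_i=\O(\calE)$. Also $0\le g_i(z)\le\ell_i+z^2/2$ by \eqref{eq:apriori}. Gaussian integration by parts and Cauchy--Schwarz give
\[
(1-\kappa)x_1=-\bbE[Zg_1(Z)]\le\sqrt{G_1\,\bbE[Z^2g_1(Z)]}=\O(\sqrt{\calE}).
\]
So $\lambda\to1$ by \eqref{eq:diff}. Then \eqref{eq:pair} shows that the light atoms, like the other heavy ones, are at distance at least $\eta'\sqrt P$ from $x_i$, for some $\eta'>0$. Hence $\psi''\ge\eta'^2P\,\pi_i(1-\pi_i)$. Since $\bbE[\pi_i(Y)(1-\pi_i(Y))]=p_i\,\bbE[1-e^{-g_i(Z)}]$, equation \eqref{eq:pos} gives
\[
\bbE[\min(g_i(Z),1)]=\O(1-\kappa).
\]

The set $\{g_i\le1\}$ is an interval whose Gaussian measure tends to one, so it contains $0$ for large $P$. If its right endpoint $z_+$ is finite, \eqref{eq:gprime} gives
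\[
\bbE[g_i(Z);\,Z>z_+]\le Q(z_+)+\bbE\big[(Z-z_+)^+\big(|x_i|+\sqrt P+2Z\big)\big]=\O(\sqrt P)\,Q(z_+).
\]
Here we used $\bbE[Z(Z-t)^+]=Q(t)$, and $F(t)\le Q(t)$ for $t\ge0$. The left endpoint is treated in the same way. It follows that
\[
G_i=\O(\sqrt P)\,\bbE[\min(g_i(Z),1)]=\O\big((1-\kappa)\sqrt P\big).
\]
Dividing \eqref{eq:diff} by $1-\kappa$ now gives $\sigma^2\sim v_hP$. Therefore $r-1=2/(\sigma^2-1)\sim2/(v_hP)$. \qed

\section{Discussion and Conclusion}\label{sec:conc}

At every entropy and SNR, the optimal inputs have the same form: finitely many atoms in each bounded interval, and two infinite geometric tails with doubly exponentially small masses. These tails are so light that, by Theorem~\ref{thm:finite}, the number of atoms needed to come within $\epsilon$ of $C_H(h,P)$ is only $(1+o(1))\log\log(1/\epsilon)/\log r_*$ as $\epsilon\to0$.

The proof also has a detection-theoretic reading. On the positive side, the posterior probabilities of $x_{n-1}$ and $x_n$ are equal at the output value $x_n-s_n$, and $s_n\to s$. So although the gaps grow without bound, each remote symbol stays at a bounded distance from its own decision threshold. When it is sent, the output falls on the correct side of that threshold with probability tending to $(\kappa+\lambda)/2$.

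Our results do not give closed forms for the central atoms or for the multipliers at finite $h$ and $P$. We also do not know whether the optimal input is unique up to reflection, whether it is symmetric, or whether the restriction on $e^h$ in Theorem~\ref{thm:regimes}(ii) is needed. For complex and vector channels, it would be interesting to know whether the remote atoms gather near spheres with geometrically growing radii.

\end{document}
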